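\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\ii}{{\rm i}}
\newcommand{\ee}{{\rm e}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\begin{frontmatter}
\title{Two-sided decay bounds for functions of nonnormal matrices over $C^*$-algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $A$ be a matrix over a $C^*$-algebra with numerical range in a compact convex set $K$, and let $f$ be continuous on $K$ and analytic in its interior. We bound the entries of $f(A)$ at distance $d$ in the undirected graph of $A$ by the error of best approximation of $f$ on $K$ by polynomials of degree $k<d$ in $z$ \emph{and} $\bar z$, times $C(d/(d-k))^2\log(2d)$ with $C$ absolute. Normal tridiagonal matrices attain this error for $k=d-1$. A version without the logarithm shows that the worst-case order of algebraic decay is the same for nonnormal matrices as for normal ones.
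\end{abstract}
\end{frontmatter}

\section{Introduction}

Off-diagonal decay in functions of banded and sparse matrices is usually proved by polynomial approximation \cite{BG,BR,DMS}. Benzi and Boito \cite[Theorems 13 and 14]{BB} carried this method over to arbitrary matrices with entries in a $C^*$-algebra. If the numerical range of $A$ lies in a compact convex set $K$, and the indices $i,j$ are at distance at least $d$ in the graph of $A$, their argument gives
\begin{equation}\label{old}
\|[f(A)]_{ij}\|\le \mathcal{Q}\,E_{d-1}(f,K).
\end{equation}
Here $E_k(f,K)$ is the error of best uniform approximation by polynomials in $z$ of degree at most $k$, and $\mathcal Q\le 11.08$ is Crouzeix's constant \cite{Cr}. Exponential decay follows when $f$ is analytic in a neighborhood of $K$.

The constant has since been lowered to $1+\sqrt2$ \cite{CP} and then to its optimal value $2$ \cite{Jin,LS}, and explicit bounds through Faber series were given by Pozza and Simoncini \cite{PS}. For Hermitian matrices, algebraic decay for nonsmooth $f$ was studied in \cite{BBDS,Sch}; the difficulties of the nonnormal case are discussed in \cite[Section 3.2]{BBDS}. Also in the Hermitian case, Montanaro and Shao \cite{MS} used duality to realize approximation errors as entries of functions of tridiagonal matrices.

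Improving the constant leaves open whether $E_{d-1}(f,K)$ is the right quantity in \eqref{old}. In general it is not. Let $E_k^*(f,K)\le E_k(f,K)$ be the error of best approximation by polynomials in $z$ and $\bar z$ of total degree at most $k$. Let $D_d(f,K)$ be the supremum of the left-hand side of \eqref{old} over all algebras and matrices. Assuming only that $f$ is continuous on $K$ and analytic in its interior, we prove
\begin{equation}\label{new}
E^*_{d-1}(f,K)\le D_d(f,K)\le C\Big(\frac{d}{d-k}\Big)^2\log(2d)\,E_k^*(f,K),
\qquad 0\le k<d,
\end{equation}
with an absolute constant $C$. The lower bound is attained by a normal matrix. Thus the worst case is determined for every such $f$ and every $d$, up to a factor $Cd^2\log(2d)$. We also obtain:
\begin{enumerate}
\item a bound without the logarithm, which gives a necessary and sufficient condition on $f$ for $D_d(f,K)=O(d^{-s})$, for each $s>0$;
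\item the optimal decay exponent for a family of fractional powers and sets $K$ touching the origin, which is strictly larger than any exponent obtainable from \eqref{old};
\item an example showing that $\log(2d)$ in \eqref{new} cannot be replaced by an absolute constant.
\end{enumerate}

The usual argument does not give \eqref{new}, because $f(A)-p(A,A^*)$ is not controlled by the values of $f(z)-p(z,\bar z)$ when $A$ is nonnormal. Instead we extend a primitive of $f$ outside $K$, in the manner of Dyn'kin's pseudoanalytic extension \cite{Dy}. The extension is built from ellipses contained in $K$, a tool from multivariate polynomial inequalities \cite{BLMR,Sa}. It is paired with a resolvent estimate that combines the diagonal similarities of Combes and Thomas \cite{CT} (see also \cite{GK}) with the positivity argument of Delyon and Delyon \cite{DD}.

\section{Background on numerical ranges and best approximation}

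Let $\mathcal A_0$ be a unital $C^*$-algebra, represented faithfully on a Hilbert space $\mathcal H$, so that $A=[a_{rs}]\in\mathcal M_n(\mathcal A_0)$ acts on $\mathcal H^n$. We write $W(A)$ for the \emph{closure} of the numerical range, which does not depend on the representation. Inner products are linear in the first argument. The letter $C$ denotes absolute constants.

Throughout, $K\subset\mathbb C$ is nonempty, compact and convex, and $H(K)$ is the algebra of functions continuous on $K$ and analytic in its interior, with the maximum norm $\|\cdot\|_K$. By Crouzeix's theorem \cite{Cr}, if $W(A)\subset K$ then the polynomial calculus extends to $H(K)$ and
\begin{equation}\label{crouzeix}
\|f(A)\|\le\mathcal Q\|f\|_K .
\end{equation}
The value of $\mathcal Q$ plays no role below.

Two indices $r\ne s$ are \emph{adjacent} if $a_{rs}\neq0$ or $a_{sr}\ne0$, and $\dist(i,j)$ is the distance in the resulting undirected graph. If $A$ has bandwidth $m$, then $\dist(i,j)\ge\lceil|i-j|/m\rceil$. For $f\in H(K)$ and $d\ge1$, put
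\[
D_d(f,K)=\sup\big\{\|[f(A)]_{ij}\|\,;\ W(A)\subset K,\ \dist(i,j)\ge d\big\},
\]
the supremum being over all $\mathcal A_0$, $n$, $A$, $i$, $j$. Let $N_d(f,K)$ be the same supremum over normal $A$.

Let $\E$ be the set of all functions
\[
a(\theta)=a_0+a_1\cos\theta+a_2\sin\theta,\qquad a_0,a_1,a_2\in\mathbb C,
\]
with $a(\mathbb R)\subset K$. These parametrize the ellipses, segments and points in $K$. The set $\E$ is compact and convex, and it is invariant under real shifts and reflection of $\theta$. Define
\[
e_k(f,K)=\sup_{a\in\E}\ \min_P\ \max_{\theta\in\mathbb R}|f(a(\theta))-P(\theta)|,
\]
where $P$ runs over trigonometric polynomials of degree at most $k$. A polynomial of degree $k$ in $z,\bar z$ becomes such a $P$ along each $a$. Hence, omitting the arguments,
\begin{equation}\label{chain}
e_k\le E_k^*\le E_k .
\end{equation}

We use the theorems of Jackson and Bernstein \cite[Chapter 7]{DL}. A $2\pi$-periodic function that is H\"older continuous of order $s\in(0,1]$ with constant $L$ can be approximated in degree $k$ with error at most $CL(k+1)^{-s}$. For $s<1$ the converse holds, up to a factor depending only on $s$.

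\section{Bounds for the normal case}

For normal matrices the worst case can be found exactly. The lower bound below is a two-variable form of the duality argument of \cite{MS}.

\begin{theorem}\label{normal}
For $f\in H(K)$ and $d\ge1$ we have $N_d(f,K)=E^*_{d-1}(f,K)$. This value is attained by a corner entry of $f(A)$ for a normal tridiagonal matrix $A$ of order $d+1$ over some $\mathcal M_N(\mathbb C)$.
\end{theorem}

\begin{proof}
If $\deg p<d\le\dist(i,j)$, then $[p(A,A^*)]_{ij}=0$. For normal $A$ the spectral theorem then gives $\|[f(A)]_{ij}\|\le\max_K|f(z)-p(z,\bar z)|$.

Conversely, assume $E^*_{d-1}>0$. By the characterization of best uniform approximations \cite{RS}, there are finitely many points $z_l\in K$, weights $w_l>0$ with sum $1$, and unimodular numbers $\sigma_l$ such that
\[
\sum_l w_l\sigma_lp(z_l,\bar z_l)=0\quad(\deg p<d),\qquad
\sum_l w_l\sigma_lf(z_l)=E^*_{d-1}.
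\]
Let $A$ be multiplication by $z$ on the weighted space $\ell^2(w)$. For $r<d$ let $V_r$ be the subspace of polynomials of degree at most $r$ in $z,\bar z$, and put $V_{-1}=0$, $V_d=\ell^2(w)$. Both $A$ and $A^*$ map $V_r$ into $V_{r+1}$. So $A$ is block tridiagonal with respect to the spaces $V_r\ominus V_{r-1}$, $0\le r\le d$.

The unit vectors $1$ and $\bar\sigma$ lie in the first and the last of these spaces, and $\langle f(A)1,\bar\sigma\rangle=E^*_{d-1}$. Adding direct summands $z_1I$ to the diagonal blocks makes all blocks the same size.
\end{proof}

\section{Bounds for the general case}

In Sections \ref{s:geo}--\ref{s:ext} we assume that $0$ is an interior point of $K$. We write $\Delta=\operatorname{diam}K$, and $\varrho(z)$ for the Euclidean distance from $z$ to $K$. The coefficients of any $a\in\E$ have modulus at most $\Delta$. We fix integers $0\le k<d$ and put
\[
\varepsilon=\frac{d-k}{12d}\le\frac1{12}.
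\]
Gradients of real functions are identified with complex numbers.

\subsection{Ellipses in a convex set}\label{s:geo}

For $t\ge0$ and $z\in\mathbb C$ define
\[
K_t=\{a(\ii t)\,;\ a\in\E\},\qquad \tau(z)=\min\{t\ge0\,;\ z\in K_t\}.
\]
Each $K_t$ is compact and convex, contains $K=K_0$, and contains $a(\theta\pm \ii t)$ for all $a\in\E$ and real $\theta$. A nonconstant $a$ takes every value outside $K$, so $\tau$ is finite. The minimum exists because $\E$ is compact.

\begin{lemma}\label{geo}
\begin{enumerate}
\item[(a)] $K_{\lambda t}\subset\lambda K_t+(1-\lambda)K\subset K_t$ for $0\le\lambda\le1$.
\item[(b)] If $x\in K$, $z\in K_t$, $0<s<t$ and $\mu=\sinh^2(s/2)/\sinh^2(t/2)$, then $x+\mu(z-x)\in K_s$.
\item[(c)] If $z\notin K$ and $|y-z|\le r\varrho(z)$ with $r<1$, then
\[
\frac{1-r}{1+r}\,\tau(z)\le\tau(y)\le\frac{1+r}{1-r}\,\tau(z).
\]
Thus $\tau$ is locally Lipschitz outside $K$, and $|\nabla\tau|\le2\tau/\varrho$ almost everywhere.
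\item[(d)] For $t>0$ we have $\partial K_t=\{\tau=t\}$, and $\varrho\ge\Delta\sinh^2(t/2)$ on this curve.
\item[(e)] Let $\tau$ be differentiable at $z\notin K$, with $t=\tau(z)$ and $\gamma=\nabla\tau(z)$. Then
\begin{equation}\label{gap}
\Re\bar\gamma(z-y)\ge\sigma\tanh(t/2)\qquad(y\in K_{(1-\sigma)t},\ 0\le\sigma\le1).
\end{equation}
Moreover, every $a\in\E$ with $a(\ii t)=z$ satisfies $|a_2|\sinh t\le4\varrho(z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Apply the maximum principle to the periodic harmonic functions $\Re\bar\nu a(\theta)$, $|\nu|=1$, in the strip $0\le\Im\theta\le t$, and compare support functions.

(b) By translation we may take $x=0$. Let $z=a(\ii t)$, and write $a(\theta)=q(\cos\frac\theta2,\sin\frac\theta2)$ with $q$ a complex quadratic form. Since $K$ is convex and contains $0$, the form $q$ maps the real unit disk into $K$. Put $\kappa=\tanh(s/2)/\tanh(t/2)<1$. Then $q(\kappa\cos\frac\theta2,\sin\frac\theta2)$ belongs to $\E$, and by homogeneity its value at $\theta=\ii s$ is $\mu z$.

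(c) Write a nonconstant $a\in\E$ as $a_0+\alpha w+\beta/w$ with $w=\ee^{\ii\theta}$. After a reflection, $|\alpha|\ge|\beta|$. This is the Joukowski map of $|w|>1$ onto the exterior of the convex hull of $a(\mathbb R)$. Let $g_a$ be the Green function of that exterior with pole at infinity.

For $z\notin K$, one solution of $a=z$ has $\log|w|=g_a(z)$. The other, if present, is $\beta/(\alpha w)$ and has modulus at most $1/|w|$. So the least value of $|\Im\theta|$ among the solutions is $g_a(z)$, and $\tau=\min_ag_a$ outside $K$. Each $g_a$ is positive and harmonic there, and Harnack's inequality applies.

(d) Taking for $a$ a diameter of $K$, we see that $K_T$ contains a disk of radius $\frac\Delta2\sinh T$ centered in $K$. For large $T$ it therefore contains the disk of radius $\frac\Delta2\sinh T-\Delta$ about any $x\in K$. Apply (b) and let $T\to\infty$. It follows that $K_t$ contains the open disk of radius $\Delta\sinh^2(t/2)$ about $x$.

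By this and (c), points with $\tau<t$ are interior to $K_t$. By (b), interior points of $K_t$ have $\tau<t$. Both claims follow.

(e) For $y\in K_t$ we have $\tau\le t$ on the segment $[z,y]$, so $\Re\bar\gamma(z-y)\ge0$. For $y\in K$, part (b) gives $\tau(y+\mu(z-y))\le s(\mu)$, where $s(1)=t$ and $s'(1)=\tanh(t/2)$. Hence $\Re\bar\gamma(z-y)\ge\tanh(t/2)$. Now \eqref{gap} follows from (a). In particular $|\gamma|\varrho(z)\ge\tanh(t/2)$.

If $a(\ii t)=z$, then $\tau(a(\theta))-\Im\theta$ has a local maximum at $\theta=\ii t$. Hence $|\gamma|\,|a'(\ii t)|=1$. We have $a'(\ii t)=a_2\cosh t-\ii a_1\sinh t$ and $|a_1|\le\Delta/2$, so (d) gives
\[
|a_2|\cosh t\le\varrho(z)\coth(t/2)+\tfrac12\Delta\sinh t\le2\varrho(z)\coth(t/2).
\]
It remains to use $\tanh t\le2\tanh(t/2)$.
\end{proof}

Next we choose an ellipse for each $z\notin K$ in a Lipschitz way. Put
\[
T=T(z)=(1+3\varepsilon)\tau(z).
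\]

\begin{lemma}\label{select}
There is a locally Lipschitz map $z\mapsto a^z$ from $\mathbb C\setminus K$ to $\E$ such that $a^z(\ii T(z))=z$. For almost every $z$ and all real $\theta$, with $t=\tau(z)$, it satisfies
\begin{equation}\label{sel}
|\nabla_za^z(\theta)|+|\nabla T(z)|\,|\partial_\theta a^z(\theta)|
\le C\varepsilon^{-1}(1+t)\,\ee^{-t}\,(1+|\theta|/t)^2 .
\end{equation}
\end{lemma}

\begin{proof}
For $y\notin K$, the set of $c\in\E$ with $c(\ii\tau(y))=y$ is nonempty and compact, and it has closed graph as a function of $y$. So there is a Borel selection $c^y$.

If $|y-z|\le\varepsilon\varrho(z)$, then $\tau(y)<T(z)$ by Lemma \ref{geo}(c). The function
\[
c_0^y+\frac{\cosh\tau(y)}{\cosh T}\,c_1^y\cos\theta+\frac{\sinh\tau(y)}{\sinh T}\,c_2^y\sin\theta
\]
takes its values in the convex hull of $c^y(\mathbb R)$, so it belongs to $\E$. Its value at $\ii T$ is $y$. Let $a^z=b_0+b_1\cos\theta+b_2\sin\theta$ be its mean over the disk $|y-z|\le\varepsilon\varrho(z)$. Then $a^z\in\E$ and $a^z(\ii T)=z$.

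The mean of a locally bounded function $u$ over this disk is locally Lipschitz in $z$, because $\varrho$ is $1$-Lipschitz. Its gradient is at most $C/(\varepsilon\varrho)$ times the essential supremum of $|u|$ near the disk. Near the disk we have, almost everywhere,
\[
|c_0^y|\le\Delta,\qquad |c_1^y|\cosh\tau(y)\le\Delta\cosh T,\qquad |c_2^y|\sinh\tau(y)\le5\varrho(z).
\]
Also $|\nabla T|\le Ct/\varrho$ and $\Delta/\varrho\le\sinh^{-2}(t/2)$. Therefore
\begin{gather*}
|b_1||\nabla T|\le\frac{Ct}{\sinh^2(t/2)},\qquad |b_2||\nabla T|\le\frac{Ct}{\sinh t},\qquad
|\nabla(b_2\sinh T)|\le\frac C\varepsilon,\\
|\nabla b_0|+|\nabla b_1|\le\frac{C(1+t)}{\varepsilon\sinh^2(t/2)},\qquad
|\nabla b_2|\le\frac{C(1+t)}{\varepsilon\sinh t}.
\end{gather*}
For $t\ge1$ these bounds give \eqref{sel} at once. For $t\le1$, apply them to
\[
a^z(\theta)=z-\ii b_2\sinh T+b_1(\cos\theta-\cosh T)+b_2\sin\theta,
\]
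using $|\cos\theta-\cosh T|\le C(\theta^2+t^2)$ and $|\sin\theta|\le|\theta|$.
\end{proof}

\subsection{A resolvent estimate}\label{s:res}

Let $W(A)\subset K$ and $\dist(i,j)\ge d$. Let $\xi$ and $\eta$ be unit vectors in the $j$th and $i$th summands of $\mathcal H^n$, respectively, and put
\[
G(z)=\langle(zI-A)^{-2}\xi,\eta\rangle .
\]
Since $[A^l]_{ij}=0$ for $l<d$, we have $G(z)=O(|z|^{-d-2})$ at infinity.

\begin{lemma}\label{res}
For almost every $t>0$,
\[
\int_{\partial K_t}\frac{|G(z)|}{|\nabla\tau(z)|}\,|dz|\le\frac{2\pi}{3\varepsilon}\coth(t/2)\,\ee^{-(1-3\varepsilon)dt}.
\]
\end{lemma}

\begin{proof}
Put $h(r)=\min\{\dist(r,j),d\}$ and $\Lambda_\theta=\operatorname{diag}(\ee^{\ii\theta h(r)})$. The values of $h$ at adjacent indices differ by at most one. So $A(\theta)=\Lambda_\theta A\Lambda_\theta^{-1}$ is a trigonometric polynomial of degree at most one. For real $\theta$ it is unitarily similar to $A$. Thus $\theta\mapsto\langle A(\theta)x,x\rangle$ belongs to $\E$ for every unit vector $x$.

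Let $s=(1-3\varepsilon)t$, $B=A(-\ii s)$ and $R=(zI-B)^{-1}$. Then $W(B)\subset K_s$, which lies in the interior of $K_t$. Since $h(i)-h(j)=d$, on $\partial K_t$ we have
\begin{equation}\label{Gbound}
|G(z)|=\ee^{-ds}|\langle R^2\xi,\eta\rangle|\le\ee^{-ds}\|R\xi\|\,\|R^*\eta\| .
\end{equation}

By the coarea formula, for almost every $t$ the function $\tau$ is differentiable at almost every point of $\partial K_t$. By \eqref{gap}, $\nu=\nabla\tau/|\nabla\tau|$ is an outer unit normal there. For $x=R\xi$, inequality \eqref{gap} with $\sigma=3\varepsilon$ gives
\[
\Re\nu\langle R\xi,\xi\rangle=\Re\bar\nu\langle(zI-B)x,x\rangle\ge\frac{3\varepsilon\tanh(t/2)}{|\nabla\tau|}\,\|R\xi\|^2 .
\]
Taking $x=R^*\eta$ gives the same lower bound for $\Re\nu\langle R\eta,\eta\rangle$, with $\|R^*\eta\|^2$ on the right. By Cauchy's formula, $\int_{\partial K_t}\nu R\,|dz|=2\pi I$. Integrate the two inequalities and apply the Cauchy--Schwarz inequality to \eqref{Gbound}.
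\end{proof}

\subsection{An extension of the primitive}\label{s:ext}

Let $f\in H(K)$, and let $\Phi\in H(K)$ be a primitive of $f$.

\begin{lemma}\label{ext}
There is a continuous extension $F$ of $\Phi$ to $\mathbb C$ which is locally Lipschitz outside $K$ and is $O(|z|^{d+1/4})$ at infinity. For almost every $z\notin K$, with $t=\tau(z)$ and $T=T(z)$, it satisfies
\[
|\bar\partial F(z)|\le C\varepsilon^{-1}(1+t)\,\ee^{(k+1)T-t}\,e_{k+\lfloor1/T\rfloor}(f,K).
\]
\end{lemma}

\begin{proof}
Fix a smooth function $\psi$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $T>0$ put $b=(k+1)T$ and
\[
m(x)=\psi(|x|-b)\,\ee^{-x},\qquad
m_1(x)=\ii\,m(x)-\ii\,\frac{|x|-b}{x}\,\psi'(|x|-b)\,\ee^{-x}.
\]
For a continuous $2\pi$-periodic function $u$ with Fourier coefficients $\hat u(l)$, define
\[
S_Tu=\sum_{l\in\mathbb Z}m(lT)\hat u(l),\qquad \widetilde S_Tu=\sum_{l\in\mathbb Z}m_1(lT)\hat u(l).
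\]
These functionals have three properties. First, $\partial_T[m(lT)]=\ii l\,m_1(lT)$, where the derivative includes the dependence of $b$ on $T$. Hence for $u$ of class $C^1$,
\begin{equation}\label{P1}
\partial_TS_Tu=\widetilde S_T(u').
\end{equation}
Second, if $u$ is a trigonometric polynomial of degree at most $k+1+1/T$, then
\begin{equation}\label{P2}
S_Tu=u(\ii T),\qquad\widetilde S_Tu=\ii\,u(\ii T).
\end{equation}
Third, $m$ and $m_1$ are smooth and supported in $|x|\le b+2$, and their derivatives of order at most four are bounded by $C\ee^{-x}$. Their Fourier transforms are therefore bounded by $C\ee^b(1+|s|)^{-4}$. So $S_Tu$ and $\widetilde S_Tu$ are integrals of $u(Ts)$ over $s\in\mathbb R$ against kernels of this size, and
\begin{equation}\label{P3}
|S_Tu|+|\widetilde S_Tu|\le C\ee^{(k+1)T}\sup_{\theta\in\mathbb R}\frac{|u(\theta)|}{(1+|\theta|/T)^2}.
\end{equation}

For $z\notin K$ define
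\[
F(z)=S_{T(z)}(\Phi\circ a^z).
\]
The function $(a,T)\mapsto S_T(\Phi\circ a)$ is continuously differentiable on $\E\times(0,\infty)$, so $F$ is locally Lipschitz.

As $z$ approaches $K$ we have $T\to0$ by Lemma \ref{geo}(d), and hence $a^z(0)-z\to0$. The functions $\Phi\circ a$ are uniformly Lipschitz, so \eqref{P2} and \eqref{P3} give $F(z)-\Phi(a^z(0))\to0$. Thus $F$ extends $\Phi$ continuously.

At infinity $\ee^{\tau(z)}=O(|z|)$, again by Lemma \ref{geo}(d). Since
\[
(k+1)(1+3\varepsilon)\le k+1+(d-k)/4\le d+1/4,
\]
the growth bound follows from \eqref{P3}.

Now fix a point where $a^z$ and $T$ are differentiable. Write $a=a^z$ and $c(\theta)=\bar\partial_za^z(\theta)$; the latter is a trigonometric polynomial of degree at most one. The chain rule and \eqref{P1} give
\begin{equation}\label{dbar}
\bar\partial F=S_T\big(c\cdot(f\circ a)\big)+\bar\partial T\;\widetilde S_T\big(a'\cdot(f\circ a)\big).
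\end{equation}
Applying $\bar\partial$ to the identity $a^z(\ii T(z))=z$ gives
\[
c(\ii T)+\ii\,a'(\ii T)\,\bar\partial T=0 .
\]
By \eqref{P2}, the right-hand side of \eqref{dbar} therefore vanishes when $f\circ a$ is replaced by any trigonometric polynomial $P$ of degree at most $k+\lfloor1/T\rfloor$. So we may replace $f\circ a$ by $f\circ a-P$, with $P$ a best approximation. The estimate now follows from \eqref{P3} and \eqref{sel}, since $t\le T\le5t/4$.
\end{proof}

\subsection{Bounds for the nonnormal case}

We can now prove the main result.

\begin{theorem}\label{main}
There is an absolute constant $C$ with the following property. Let $K\subset\mathbb C$ be compact and convex, let $f\in H(K)$, and let $A$ be a matrix over a unital $C^*$-algebra with $W(A)\subset K$. If $0\le k<d\le\dist(i,j)$, then
\begin{align}
\|[f(A)]_{ij}\|&\le C\Big(\frac d{d-k}\Big)^2\sum_{l=0}^\infty\frac{e_{k+l}(f,K)}{d-k+l},\label{series}\\
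\|[f(A)]_{ij}\|&\le C\Big(\frac d{d-k}\Big)^2\log(2d)\,E_k^*(f,K).\label{log}
\end{align}
\end{theorem}

\begin{proof}
If $K$ is a segment or a point, then $A$ is normal, and the substitution $x=\cos\theta$ shows that $e_l=E_l^*$ for all $l$. The first $d-k$ terms of the series add up to at least $E^*_{d-1}/2$, so both bounds follow from Theorem \ref{normal}. Otherwise we translate so that $0$ is interior to $K$.

\emph{Proof of \eqref{series}.} By \eqref{crouzeix}, $f(\lambda A)\to f(A)$ as $\lambda\uparrow1$. So we may assume that $W(A)$ lies in the interior of $K$. With $G$ and $F$ as above,
\[
\langle f(A)\xi,\eta\rangle=\frac1{2\pi\ii}\int_{\partial K}\Phi(z)G(z)\,dz .
\]
Apply Green's formula to $FG$ between the curve $\lambda\,\partial K$, $\lambda>1$, and a large circle. The integral over the circle tends to zero, because $FG=O(|z|^{-7/4})$. Letting $\lambda\downarrow1$ we get
\[
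|\langle f(A)\xi,\eta\rangle|\le\frac1\pi\iint_{\mathbb C\setminus K}|\bar\partial F|\,|G|\,dx\,dy .
\]

We evaluate this integral by the coarea formula for $\tau$, whose gradient is almost everywhere nonzero by \eqref{gap}, and use Lemmas \ref{res} and \ref{ext}. The exponents combine to
\[
(k+1)(1+3\varepsilon)t-t-(1-3\varepsilon)dt\le(k-d+6\varepsilon d)\,t=-(d-k)t/2 .
\]
Taking the supremum over $\xi$ and $\eta$, we obtain, with $T=(1+3\varepsilon)t$,
\[
\|[f(A)]_{ij}\|\le\frac C{\varepsilon^2}\int_0^\infty(1+t)\coth(t/2)\,\ee^{-(d-k)t/2}\,e_{k+\lfloor1/T\rfloor}\,dt .
\]
On the set where $\lfloor1/T\rfloor=0$ we have $t\ge4/5$, and the integral over it is at most $Ce_k/(d-k)$. On the set where $\lfloor1/T\rfloor=l\ge1$ we have $2/(5l)\le t\le1$ and $\int dt/t\le1/l$. The integral over that set is at most
\[
\frac Cl\,\ee^{-(d-k)/(5l)}\,e_{k+l}\le\frac{5C\,e_{k+l}}{d-k+l}.
\]
This proves \eqref{series}.

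\emph{Proof of \eqref{log}.} We smooth $f$ by an operator that preserves both analyticity and polynomials in $z,\bar z$. Let $\lambda_0=1-1/(2d^2)$, so that $2/\lambda_0-1\le\cosh(2/d)$. By the extremal property of Chebyshev polynomials,
\[
|q(1)|\le\cosh(2)\max_{[0,\lambda_0]}|q|\qquad(\deg q\le k).
\]
By the Hahn--Banach theorem there is a measure $\mu$ on $[0,\lambda_0]$, of total variation at most $4$, with $\int q\,d\mu=q(1)$ for all such $q$. For continuous $u$ on $K$, put
\[
Ju(z)=\int\Big(\text{mean of $u$ over }\lambda z+(1-\lambda)K\Big)\,d\mu(\lambda).
\]
Then $\|Ju\|_K\le4\|u\|_K$, and $J$ maps $H(K)$ into itself. If $p$ has degree at most $k$ in $z,\bar z$, its mean is a polynomial in $\lambda$ of degree at most $k$ with value $p(z,\bar z)$ at $\lambda=1$. Hence $Jp=p$.

For $x,x'\in K$ and $0\le h\le1$, the set $K\cap(K+h(x-x'))$ contains $(1-h)K+hx$. So the symmetric difference of $K$ and $K+h(x-x')$ has area at most $4h$ times that of $K$; this is trivially true for $h>1$ as well. For $a\in\E$,
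\[
a(\theta+r)-a(\theta-r)=\big(a(\theta+\tfrac\pi2)-a(\theta-\tfrac\pi2)\big)\sin r .
\]
Together these facts show that $(Ju)\circ a$ has Lipschitz constant at most $8\|u\|_K/(1-\lambda_0)=16d^2\|u\|_K$.

Let $p$ be a best approximation, so that $u=f-p$ has norm $E=E_k^*(f,K)$. Then $Jf=p+Ju$ and $\|f-Jf\|_K\le5E$. By Jackson's theorem,
\[
e_{k+l}(Jf,K)\le CE\min\{1,d^2/(l+1)\}\qquad(l\ge0).
\]
Apply \eqref{crouzeix} to $f-Jf$ and \eqref{series} to $Jf$. The resulting series is at most $CE\log(2d)$, which proves \eqref{log}.
\end{proof}

Theorems \ref{normal} and \ref{main} give \eqref{new}, and with it a comparison between nonnormal and normal matrices.

\begin{corollary}\label{cor}
Let $f\in H(K)$. Then $N_d\le D_d\le Cd^2\log(2d)\,N_d$ for all $d\ge1$. For each $s>0$ the following are equivalent:
\begin{enumerate}
\item[(i)] $D_d(f,K)=O(d^{-s})$;
\item[(ii)] $N_d(f,K)=O(d^{-s})$;
\item[(iii)] $e_k(f,K)=O(k^{-s})$.
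\end{enumerate}
For $s<1$, they hold if and only if the functions $f\circ a$, $a\in\E$, are H\"older continuous of order $s$ with a common constant.
\end{corollary}

\begin{proof}
The first claim is \eqref{new} with $k=d-1$. Clearly (i) implies (ii), and (ii) implies (iii) by Theorem \ref{normal} and \eqref{chain}. Inequality \eqref{series} with $k=\lfloor d/2\rfloor$ shows that (iii) implies (i). The last claim follows from the theorems of Jackson and Bernstein.
\end{proof}

\begin{remark}
Let $\{A_n\}$ have bandwidths at most $m$ and $W(A_n)\subset K$. Then \eqref{series} and \eqref{log} hold with $d=\lceil|i-j|/m\rceil$ for $i\neq j$, uniformly in $n$. If $f$ is analytic near $K$, then \eqref{chain} and \eqref{log} recover the exponential decay of \cite{BB}. Bandedness does not improve the lower bound in \eqref{new}: if $A$ is the matrix of Theorem \ref{normal}, then $A\otimes I_m$ has bandwidth $m$ and attains $E^*_{d-1}$ at $|i-j|=md$.
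\end{remark}

\begin{remark}
When $E_k^*$ and $E_k$ are comparable, \eqref{old} may be the smaller bound, and one can use the minimum of the two. Since we work with undirected distances, Theorem \ref{main} does not exploit unequal upper and lower bandwidths.
\end{remark}

\section{Examples}

The first example measures the gain over \eqref{old}. The second shows that nonnormality does have a cost.

\subsection{A singularity on the boundary of the numerical range}

\begin{example}\label{ex1}
For $M>0$ and $1\le p<2$, let
\[
K=\{x+\ii y\,;\ 0\le x\le1,\ |y|\le Mx^{1/p}\},\qquad\beta=\frac32-\frac1p .
\]
The case $p=1$ corresponds to sectorial matrices. Let $f(z)=z^\alpha$ with $0<\alpha<\beta$. We claim that
\begin{equation}\label{power}
D_d(f,K)=O(d^{-\alpha/\beta}),\qquad\frac\alpha\beta=\frac{2p\alpha}{3p-2},
\end{equation}
and that this exponent cannot be increased.

Let $a=X+\ii Y\in\E$. From $X\ge0$ and $|X''|\le1/2$ we get $|X'|\le\sqrt X$. With $h=\sqrt{X(\theta)}$ it follows that $X(\theta\pm h)\le\frac94X(\theta)$. Since $2Y'(\theta)\sin h=Y(\theta+h)-Y(\theta-h)$, we obtain
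\[
|a'|\le C(1+M)X^{1/p-1/2}\le C(1+M)|a|^{1-\beta}
\]
wherever $a\ne0$. So the functions $a^\beta$ are uniformly Lipschitz, and the functions $a^\alpha$ are uniformly H\"older of order $\alpha/\beta$. Corollary \ref{cor} gives \eqref{power}. The same argument gives $D_d=O(d^{-s})$ for every $f\in H(K)$ of the form $g(z^\beta)$ with $g$ H\"older of order $s\le1$.

For optimality, take $0<\delta\le1/2$ and
\[
a(\theta)=\delta+\tfrac14(1-\cos\theta)+\tfrac{\ii M}8\,\delta^{1-\beta}\sin\theta .
\]
This belongs to $\E$, because $\delta^{1-p/2}|\sin\theta|^p\le\delta+2(1-\cos\theta)$. We have $a(0)=\delta$. As $\delta\to0$, the ratio $a(\delta^\beta)/\delta$ tends to a nonreal limit. Thus $a^\alpha$ changes by an amount of order $\delta^\alpha$ over an interval of length $\delta^\beta$. By Corollary \ref{cor}, no larger exponent is possible in \eqref{power}.

Now compare with \eqref{old}. Let $\pi\kappa$ be the exterior angle of $K$ at $0$. Thus $\kappa=2-\frac2\pi\arctan M$ if $p=1$, and $\kappa=1$ if $p>1$. The boundary near $0$ is a corner with straight sides or a $C^{1,p-1}$ arc, so the Green function of $\mathbb C\setminus K$ is $O(|z|^{1/\kappa})$ \cite[Chapter 3]{Po}. By the Bernstein--Walsh and Schwarz lemmas, a polynomial $q$ in $z$ of degree $k$ satisfies
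\[
|q(x)-q(0)|\le C_K\min\{1,k^\kappa x\}\,\|q\|_K\qquad(0\le x\le1).
\]
Suppose $E_k(f,K)=O(k^{-s})$ with $s<\kappa$. Summing over the differences of best approximations of degrees $2^r$ gives $x^\alpha=O(x^{s/\kappa})$ as $x\to0$, so $s\le\kappa\alpha$.

Hence \eqref{old} yields at most the exponent $\kappa\alpha$, whatever the constant $\mathcal Q$, and $\kappa\alpha<\alpha/\beta$. For the square root and $p=4/3$, the optimal exponent is $2/3$, while \eqref{old} gives at most $1/2$.
\end{example}

\subsection{Nonnormal matrices can exceed the normal bound}

\begin{example}\label{ex2}
Fix $L\ge1$, and put $x_r=2^{2^r}$,
\[
f(z)=\sum_{r=1}^L\ee^{-x_rz},\qquad K=\{x+\ii y\,;\ |y|\le\sqrt d\,x,\ x\le3d\}.
\]
We show that, for all sufficiently large $d$,
\begin{equation}\label{sep}
E^*_{\lfloor d/2\rfloor}(f,K)\le C,\qquad D_d(f,K)\ge\frac{\sqrt L}{9\ee}.
\end{equation}
Since $L$ is arbitrary, the factor $\log(2d)$ in \eqref{log} cannot be replaced by an absolute constant.

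\emph{The approximation error.} The map
\[
z=3d(u^2+v^2)+3\ii d^{3/2}(u^2-v^2),\qquad(u,v)\in[-1,1]^2,
\]
covers $K$, and $u^2,v^2$ are affine functions of $z,\bar z$. Consider a segment of length at most $1/d$ in the square, and let $R$ be the minimum of $\sqrt{\Re z}$ on it. Along the segment $z$ changes by at most $C(R+d^{-1/2})$. So $f$ changes by at most
\[
C\sum_r\min\{1,x_rR\}\,\ee^{-x_rR^2}+Cd^{-1/2}\sum_rx_r .
\]
The second term is at most $C$ for large $d$. In the first sum, the terms with $x_r\le1/R$ and those with $x_r\ge1/R^2$ are dominated by geometric series. At most one term remains, because $x_{r+1}=x_r^2$.

Jackson's theorem on the square now gives a polynomial in $u,v$ of total degree at most $d$ with error at most $C$. Its even part in both variables is a polynomial in $z,\bar z$ of degree at most $\lfloor d/2\rfloor$. This proves the first bound in \eqref{sep}.

\emph{The matrix.} In $L^2(0,\infty)$ let $g(t)=\sum_r\ee^{t+1-x_r}\mathbf 1_{\{t<x_r-1\}}$. The summands are nonnegative, so $\|g\|^2\ge L/3$. The Laguerre functions are complete. Hence for some $N$, the space $\mathcal Y$ of functions $q(t)\ee^{-t}$ with $\deg q\le N$ contains a unit vector $\varphi_0$ with $|\int\varphi_0g|\ge\sqrt L/2$.

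On $\mathcal Y$ define $Z\varphi=-\varphi'$. Then $\Re\langle Z\varphi,\varphi\rangle=|\varphi(0)|^2/2$ and $\ee^{-tZ}\varphi=\varphi(\cdot+t)$. Put $\delta=\|Z\|/\sqrt d$. Define a block bidiagonal operator on vectors $w=(\varphi,w_1,\dots,w_d)\in\mathcal Y\oplus\mathbb C^d$ by
\begin{align*}
(Aw)_0&=(Z+\delta)\varphi, & (Aw)_l&=(d+1)w_l-d\,w_{l-1}\quad(1<l<d),\\
(Aw)_1&=(d+1)w_1-\tfrac12\sqrt d\,\varphi(0), & (Aw)_d&=w_d-\tfrac12\sqrt d\,w_{d-1}.
\end{align*}
Write $U^2=\sum_{l<d}|w_l|^2$, $V^2=\sum_{1<l<d}|w_l-w_{l-1}|^2$, and
\[
\Gamma=|\varphi(0)|^2+d|w_1|^2+d|w_{d-1}|^2+|w_d|^2 .
\]
The two terms of $\langle Aw,w\rangle$ with the factor $\frac12\sqrt d$ have total modulus at most $\Gamma/4$. Summation by parts then gives
\begin{align*}
\Re\langle Aw,w\rangle&\ge\delta\|\varphi\|^2+U^2+\tfrac d2V^2+\Gamma/4,\\
|\Im\langle Aw,w\rangle|&\le\|Z\|\,\|\varphi\|^2+dUV+\Gamma/4\le\sqrt d\,\Re\langle Aw,w\rangle .
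\end{align*}
For large $d$ we also have $\|A\|\le3d$, so $W(A)\subset K$. After padding the blocks with zeros, $A$ is a bidiagonal matrix of order $d+1$ over $\mathcal M_{N+1}(\mathbb C)$.

Let $w(t)=\ee^{-tA}(\varphi_0,0,\dots,0)$. The Laplace transform of $w_d(t)$, in the variable $s$, is that of $\ee^{-\delta t}\varphi_0(t)$ multiplied by
\[
\frac1{4(s+1)}\Big(\frac d{s+d+1}\Big)^{d-1}.
\]
The last factor is the Laplace transform of a positive measure, and it tends to $\ee^{-1-s}$ as $d\to\infty$. So these measures converge weakly to a mass $1/\ee$ at $t=1$. Since $\delta\to0$, it follows that
\[
w_d(x_r)\to\frac1{4\ee}\int_0^{x_r-1}\ee^{t+1-x_r}\varphi_0(t)\,dt .
\]
Summing over $r$ gives $[f(A)]_{d0}\,\varphi_0\to\frac1{4\ee}\int\varphi_0g$. This proves the second bound in \eqref{sep}.
\end{example}

\section{Conclusions and outlook}

For matrices over $C^*$-algebras with numerical range in a compact convex set $K$, and for $f\in H(K)$, worst-case decay in the undirected graph distance is governed by approximation with polynomials in $z$ and $\bar z$. The description is exact for normal matrices. In general it holds within a factor $Cd^2\log(2d)$, and it gives the exact order of algebraic decay.

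We have not computed the absolute constant in Theorem \ref{main}, and we do not know whether the exponent $2$ is optimal. Example \ref{ex2} shows that some unbounded factor must remain in \eqref{log} even for $k=\lfloor d/2\rfloor$, but its true growth is open. A corresponding theorem for directed distances would also be of interest.

\begin{thebibliography}{99}
\bibitem{BBDS} M. Benzi, D. Bertaccini, F. Durastante, I. Simunec, Nonlocal network dynamics via fractional graph Laplacians, J. Complex Netw. 8 (2020); arXiv:1912.07288.
\bibitem{BB} M. Benzi, P. Boito, Decay properties for functions of matrices over $C^*$-algebras, Linear Algebra Appl. 456 (2014) 174--198. Theorem numbers refer to arXiv:1307.7119.
\bibitem{BG} M. Benzi, G. H. Golub, Bounds for the entries of matrix functions with applications to preconditioning, BIT 39 (1999) 417--438.
\bibitem{BR} M. Benzi, N. Razouk, Decay bounds and $O(n)$ algorithms for approximating functions of sparse matrices, Electron. Trans. Numer. Anal. 28 (2007) 16--39.
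\bibitem{BLMR} D. Burns, N. Levenberg, S. Ma'u, Sz. R\'ev\'esz, Monge--Amp\`ere measures for convex bodies and Bernstein--Markov type inequalities, arXiv:0705.1095.
\bibitem{CT} J. M. Combes, L. Thomas, Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators, Comm. Math. Phys. 34 (1973) 251--270.
\bibitem{Cr} M. Crouzeix, Numerical range and functional calculus in Hilbert space, J. Funct. Anal. 244 (2007) 668--690.
\bibitem{CP} M. Crouzeix, C. Palencia, The numerical range is a $(1+\sqrt2)$-spectral set, SIAM J. Matrix Anal. Appl. 38 (2017) 649--655.
\bibitem{DD} B. Delyon, F. Delyon, Generalization of von Neumann's spectral sets and integral representation of operators, Bull. Soc. Math. France 127 (1999) 25--41.
\bibitem{DMS} S. Demko, W. F. Moss, P. W. Smith, Decay rates for inverses of band matrices, Math. Comp. 43 (1984) 491--499.
\bibitem{DL} R. A. DeVore, G. G. Lorentz, Constructive Approximation, Springer, 1993.
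\bibitem{Dy} E. M. Dyn'kin, The pseudoanalytic extension, J. Anal. Math. 60 (1993) 45--70.
\bibitem{GK} K. Gr\"ochenig, A. Klotz, Noncommutative approximation: inverse-closed subalgebras and off-diagonal decay of matrices, arXiv:0904.0386.
\bibitem{Jin} S. Jin, The numerical range is a 2-spectral set, Preprints.org 202607.1919 (2026).
\bibitem{LS} E. Lorist, F. L. Schwenninger, A solution to Crouzeix's conjecture, arXiv:2608.03841.
\bibitem{MS} A. Montanaro, C. Shao, Quantum and classical query complexities of functions of matrices, arXiv:2311.06999.
\bibitem{Po} Ch. Pommerenke, Boundary Behaviour of Conformal Maps, Springer, 1992.
\bibitem{PS} S. Pozza, V. Simoncini, Inexact Arnoldi residual estimates and decay properties for functions of non-Hermitian matrices, arXiv:1605.01595.
\bibitem{RS} T. J. Rivlin, H. S. Shapiro, A unified approach to certain problems of approximation and minimization, J. Soc. Indust. Appl. Math. 9 (1961) 670--699.
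\bibitem{Sa} Y. Sarantopoulos, Bounds on the derivatives of polynomials on Banach spaces, Math. Proc. Cambridge Philos. Soc. 110 (1991) 307--312.
\bibitem{Sch} M. Schweitzer, Decay bounds for Bernstein functions of Hermitian matrices with applications to the fractional graph Laplacian, arXiv:2111.06135.
\end{thebibliography}
\end{document}
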